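\documentclass[12pt,a4paper,oneside]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{satz}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{kor}{Corollary}

\begin{document}

\title{Missing birthdates in a double-truncated sample: Efficient estimation of the life expectancy from covariate histories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A panel that registers only births and deaths measures no lifespan longer than the study, and in general it does not identify the life expectancy. We show that the recorded past of an external covariate can replace the missing birthdates. The covariate is binary, switches at random dates, is independent of the birthdate and multiplies the hazard by a constant other than one. If it is a Markov chain, an arbitrarily short study identifies the joint distribution of birthdate and individual hazard up to the end of the study, even under unobserved heterogeneity that is independent of the covariate. For estimation we assume a Cox model. Its unknown baseline hazard has $\beta\ge12$ bounded derivatives and is constant beyond a known age, which some cohort has passed. The birth distribution is unknown and need not be smooth. The life expectancy at either covariate level is then estimated with a $\sqrt n$-normal limit, efficiently, and with an observable standard error. The unobservable sample size $n$ is estimated consistently. For uniform births, the minimax rate for the hazard between the study length and the known age is $n^{-\beta/(2\beta+5)}$.
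\end{abstract}

\section{Introduction and sampling design}\label{sec1}

A register of events lists a unit only if it is born or dies while the register is open. Among the units born earlier, those that died before the study and those that outlive it leave no trace, so the sample is double-truncated. Nonparametric and regression methods for such samples \citep{efron1999,shen2010,mandel2018} need the lifespan of each listed unit. \citet{sieg2025} point out that the German enterprise panel does not supply it. More than half of their records are closures without a foundation date. They obtain a consistent and asymptotically normal estimator from three assumptions: lifespans are exponential, they are independent of birthdates, and birthdates are uniform over a known number $G$ of years. The estimated life expectancy ranges from 3.55 to 10.86 years with the choice of $G$, and they question all three assumptions \citep[see also][]{weisdoer2022,topaweis2025}. Yet without the first one, the life expectancy is not identified (Section~\ref{secexa}).

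Missing birthdates are an old obstacle. They are part of the initial conditions problem in econometrics \citep{heckman1984} and a source of bias in prevalent cohorts \citep{brookmeyer1987}. The nonparametric treatment in the line segment problem \citep{laslett1982,laan1996,gill2010} assumes stationary births. It also uses the number of units that span the whole study, which is unknown here. Another approach reads the age off a longitudinal biomarker \citep{wang2023}.

We use the dependence of the hazard on calendar time. Suppose that each record carries the history of an external covariate, such as the periods of crisis in the local market of an enterprise (Table~\ref{tab}). A crisis twenty years ago removed some of the enterprises that existed then, and none of those founded later. Histories with this crisis are therefore rarer among today's closures than they would otherwise be, and today's foundations serve as the control group. The deficit depends on the birthdates and on the hazard at the ages reached during the crisis. We prove that both can be recovered from it.

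\begin{table}[t]
\centering
\caption{Available measurements. Symbols are introduced in Section \ref{mal}.}\label{tab}
\begin{tabular}{llcl}
\hline\hline
Birth & Death & $(L,R)$ & Record\\ \hline
during study & during study & $(0,0)$ & both dates, covariate history\\
during study & after study & $(0,1)$ & birthdate, covariate history\\
before study & during study & $(1,0)$ & date of death, covariate history\\
before study & before study & $(1,0)$ & none, not counted\\
before study & after study & $(1,1)$ & none, not counted\\
\hline\hline
\end{tabular}
\end{table}

Throughout, the covariate is binary, switches at random dates, has a nonzero proportional effect and is independent of the birthdate. The study may be arbitrarily short. For a Markov covariate, Theorem~\ref{ident} gives identification with none of the three assumptions above. The other results concern a Cox model with a smooth baseline hazard that is constant in a last age class, which some cohort has reached. The birth distribution, including its starting date, remains unspecified. Theorem~\ref{cons} gives rates for the maximum likelihood estimator. Our main result, Theorem~\ref{normal}, gives a $\sqrt n$-normal and efficient estimator of the life expectancy at either covariate level. Theorem~\ref{minimax} gives the optimal rate for the hazard under uniform births. We know of no earlier consistent estimator of the life expectancy from event records that leaves both the age pattern of the hazard and the birth distribution nonparametric.

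Several ingredients are borrowed. For spells with a known origin, time-varying regressors separate duration dependence from heterogeneity \citep{taber1994,brinch2007} and permit $\sqrt n$-estimation \citep{hausman2014}. \citet{murray2000} use the depletion caused by past shocks to infer an unobserved population at risk in a parametric state-space model. We eliminate the covariate distribution as in a case-control study \citep{prentice1979}, and our bias correction adapts the method of \citet{hirshberg2021}. The central new step is the stability inequality of Lemma~\ref{stab}. Its proof starts from the oldest cohort, in the spirit of layer stripping in inverse scattering \citep{bruckstein1985}.

\section{Model, assumptions and likelihood}\label{mal}

Births occur in the calendar interval $[0,G)$. The study has length $s\in(0,G)$ and covers $(g,G]$, where $g:=G-s$. Early cohorts may be empty, so $G$ is only an upper bound for the number of cohorts. The units $i=1,\dots,n$ are independent and identically distributed, and we drop their index. A unit has a birthdate $C\sim\Pi$, a lifespan $X$ and a covariate path $Z\colon[-1,G]\to\{0,1\}$ with distribution $Q$. The path describes the environment, so it is also defined before birth and after death. It is right-continuous with finitely many jumps $\tau_1<\dots<\tau_N$. We call $z_{uw}:=\one_{[u,w)}$ an \emph{episode}. Put
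\[
\pi:=\Pi((g,G)),\qquad \Gamma:=\Pi(\,\cdot\mid C>g),\qquad B_0:=\pi^{-1}\Pi|_{[0,g]} .
\]
\begin{enumerate}[label=\textnormal{(A\arabic*)},leftmargin=1.2cm]
\item\label{A1} Fix $\eps\in(0,1)$, an age $A\in(0,g)$ and an integer $\beta\ge12$. Let $\HH$ consist of the functions $h\colon[0,\infty)\to[\eps,1/\eps]$ that are constant on $[A,\infty)$ and for which $h,h',\dots,h^{(\beta-1)}$ are Lipschitz with constant $1/\eps$. Let $\Theta$ consist of all $\theta=(\gamma,h,B)$ with $\gamma\in[\eps-1,1/\eps]$, $h\in\HH$ and $B$ a measure on $[0,g]$ with mass in $[\eps,1/\eps]$.
\item\label{A2} Given $(C,Z)$, the hazard of $X$ at age $a\le G-C$ is $h_0(a)\{1+\gamma_0Z(C+a)\}$ with $\gamma_0\ne0$. Further, $\pi>0$, $\Pi([0,g-A))>0$ and $\theta_0:=(\gamma_0,h_0,B_0)\in\Theta$.
\item\label{A3} $Z$ and $C$ are independent. For some $K<\infty$, (i) the measure $KQ$ is at least as large as the image of the Lebesgue measure on $\{-1<u<w<G\}$ under $(u,w)\mapsto z_{uw}$, and (ii) $\E N^3\sum_{k\le N}\varphi(\tau_k)\le K\int_{-1}^G\varphi$ for all measurable $\varphi\ge0$.
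\item\label{A4} Put $Y:=\min(C+X,G)$, $L:=\one\{C\le g\}$ and $R:=\one\{C+X>G\}$. A unit is unobserved if $Y\le g$ or $(L,R)=(1,1)$. Otherwise its record is $O:=(Z,L,R,Y,(1-L)C)$.
\end{enumerate}
The quantities $n$, $\Pi$, $Q$, $\gamma_0$ and $h_0$ are unknown. No unit passes age $G$ before the study ends, so a life expectancy requires some convention for the tail. Assumption~\ref{A1} closes the life table in the usual way and includes exponential distributions.

By a \emph{Markov covariate} we mean a two-state Markov chain with $\p(Z(-1)=0)>0$ whose switching rates, possibly time-dependent, are bounded and bounded away from zero. It satisfies (i) by the form of its path density. It satisfies (ii) because its jumps are contained in a homogeneous Poisson process.

Write $\eta:=(\gamma,h)$ and $H(a):=\int_0^ah$, with $H:=0$ on $(-\infty,0)$. For birthdate $c$, the survival function and the density of the date of death are
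\begin{align*}
S_\eta(c,y,z)&:=\exp\Big(-\int_c^yh(t-c)\{1+\gamma z(t)\}\diff t\Big),\\
k_\eta(c,y,z)&:=h(y-c)\{1+\gamma z(y)\}S_\eta(c,y,z).
\end{align*}
Let $\mu$ be the measure $\Gamma(\dd c)\{\one_{(c,G)}(y)\dd y+\delta_G(\dd y)\}$ on $\{l=0\}$ and $\one_{(g,G)}(y)\dd y$ on $\{l=1\}$. Given $Z=z$, a unit produces a record with $\mu$-subdensity $\pi\lambda_{\theta_0}$, where
\begin{equation}\label{lambda}
\lambda_\theta(o):=\begin{cases}
k_\eta(c,y,z), & (l,r)=(0,0),\\
S_\eta(c,G,z), & (l,r)=(0,1),\\
\int k_\eta(c,y,z)B(\dd c), & (l,r)=(1,0).
\end{cases}
\end{equation}
The selection probability given $Z=z$ is thus $\pi\alpha_{\theta_0}(z)$, with
\begin{equation}\label{alpha}
\alpha_\theta(z):=\int\lambda_\theta\diff\mu=1+\int\{S_\eta(c,g,z)-S_\eta(c,G,z)\}B(\dd c).
\end{equation}
The number $M$ of records is binomial. Given $M=m$, the records $O_1,\dots,O_m$ are independent with distribution $\dd P_0=f_{\theta_0}\diff\mu\diff Q^{obs}$, where $f_\theta:=\lambda_\theta/\alpha_\theta$ and $\dd Q^{obs}\propto\alpha_{\theta_0}\dd Q$. Conditioning on $M$ and on the observed covariates removes $n$ and $Q$, and $\Gamma$ factors out. This leaves the exact conditional likelihood
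\begin{equation}\label{lik}
\prod_{j=1}^M f_\theta(O_j)=\prod_{j=1}^M\frac{\lambda_\theta(O_j)}{\alpha_\theta(Z_j)} .
\end{equation}
As $M/n$ has a positive limit, we may argue conditionally on $M=m\to\infty$.

We write $\|\cdot\|$ for the norm of $L^2(Q\otimes\mu)$ and $\|\cdot\|_p$ for that of $L^p[0,G]$. The $L^2$-Sobolev norm of order $k$ is $\|\cdot\|_{W^k}$, taken on $[0,G]$ unless stated otherwise, and
\[
\|v\|_{W^{-3}}:=\sup\Big\{\int_0^G\zeta v:\|\zeta\|_{W^3}\le1\Big\},\qquad Iv(a):=\int_0^av .
\]
Constants hidden in $\lesssim$ may depend on $s,G,A,\beta,\eps,\Pi,Q$ and $\gamma_0$, but not on $h_0$, $\theta$, $m$ or the record.

\section{Identification and estimation}

Identification does not need the Cox model. In the first theorem, each unit has its own latent hazard path $\xi$, which may combine age, cohort, period and frailty effects in any way.

\begin{satz}\label{ident}
Assume \ref{A4} and $0<\pi<1$, and let $Z$ be a Markov covariate. Let the hazard at date $t$, given $(C,\xi,Z)$, be $\xi(t)\{1+\gamma Z(t)\}$ with $-1<\gamma\ne0$. Let $\xi$ vanish on $[0,C)$ and be positive and continuous on $[C,G]$, with $\E\sup\xi<\infty$, and let $(C,\xi)$ be independent of $Z$. Then the distribution of an observed record determines $\gamma$, $Q$ and the joint distribution of $(C,\xi)$.
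\end{satz}

\begin{proof}
The distribution of $Z$ given $L=0$ is $Q$. Put $S(y,z):=\exp\{-\int_0^y\xi(1+\gamma z)\}$. Among the records with $Z=z$, divide the density of $\{L=1,Y=y\}$ by the probability of $\{L=0\}$. For $Q$-almost all $z$ this gives the function
\[
y\mapsto\{1+\gamma z(y)\}\cdot\pi^{-1}\E[L\,\xi(y)S(y,z)],\qquad g<y<G.
\]
The second factor is positive and continuous, so the jump at a switch of $z$ determines $\gamma$. Integration over $y$ gives the first of the two functions
\[
z\mapsto\pi^{-1}\E[L\{S(g,z)-S(G,z)\}],\qquad z\mapsto\E[S(G,z)\mid L=0],
\]
and the second is $\p(R=1\mid L=0,Z=z)$. Both are weak-$*$ continuous on the set of all measurable $z\colon[0,G]\to[0,1]$. Binary step functions are dense in this set, and each of their $L^1$-neighbourhoods has positive $Q$-probability. Hence both functions are determined on the whole set.

Take a partition of $[0,G]$ into $d$ intervals with a node at $g$. Let $U\in[0,\infty)^d$ contain the integrals of $\xi$ over the intervals, and let $U'$ be $U$ with the coordinates after $g$ set to zero. For $z$ constant on the intervals, the values of $1+\gamma z$ cover an open box in $(0,\infty)^d$. On this box, the first function is the Laplace transform of
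\[
\pi^{-1}\p(L=1,U'\in\cdot\,)-\pi^{-1}\p(L=1,U\in\cdot\,),
\]
so this signed measure is determined. Its two terms are mutually singular, because $\xi>0$ on $(g,G]$ if $L=1$. Thus the second term is determined, and its mass $(1-\pi)/\pi$ gives $\pi$. The second function gives the distribution of $U$ given $L=0$. We have found all finite-dimensional distributions of $t\mapsto\int_0^t\xi$, and this path determines $(C,\xi)$.
\end{proof}

This argument inverts a Laplace transform and gives no useful rate. In the Cox model, the inversion loses only finitely many derivatives. For a signed measure $B$ on $[0,g]$ put $V_B(u):=\int(u-c)_+B(\dd c)$, so that $V_B'$ is the distribution function of $B$. The following is proved in Appendix~\ref{app1}.

\begin{lem}\label{stab}
Assume \ref{A1}--\ref{A4}. Let $\gamma$ and $h$ be as in \ref{A1}, let $B$ be a signed measure of total variation at most $1/\eps$, and put $\Delta:=\|\lambda_\theta-\lambda_{\theta_0}\|$. Then
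\[
|\gamma-\gamma_0|+\|h-h_0\|_{W^{-3}}\lesssim\Delta,\qquad \|V_B-V_{B_0}\|_2\lesssim\Delta+\|h-h_0\|_2 .
\]
\end{lem}

We identify $B$ with $V_B$. Then $\Theta$ is a convex subset of the Hilbert space $\VV$ of triples $v=(v_\gamma,v_h,V)\in\R\times W^2\times W^1$ in which $v_h$ is constant on $[A,G]$, $V(0)=0$, and $V$ is affine on $[g,G]$. Put $V:=0$ on $[-1,0)$ and, for a path $z$ with jumps $\tau_k$,
\[
|v_\eta|^2:=v_\gamma^2+\|v_h\|_{W^2}^2,\qquad
|v|_z:=|v_\eta|+\min\Big\{\|V'\|_2,\ \|V\|_2+\sum_k|V(\tau_k)|\Big\}.
\]
Dots denote derivatives in $\VV$. For $\theta,\theta'\in\Theta$ and $v,\bar v\in\VV$, Section~\ref{props} derives the following properties.
\begin{enumerate}
\item[(a)] $\alpha_\theta$ and $f_\theta$ are uniformly bounded and bounded away from zero. Moreover, $\|\lambda_\theta-\lambda_{\theta'}\|\lesssim\|f_\theta-f_{\theta'}\|$ and $\|\dot\lambda_\theta v\|\lesssim\|\dot f_\theta v\|$.
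\item[(b)] At every record, $|\dot f_\theta v|\lesssim|v|_z$ and $|\ddot f_\theta(v,\bar v)|\lesssim|v|_z|\bar v|_z$.
\item[(c)] $\int|v|_z^4\,Q(\dd z)\lesssim|v_\eta|^4+\|V\|_2^3\|V'\|_2$.
\end{enumerate}
By (a), the norm of $L^2(P_0)$ is equivalent to $\|\cdot\|$. By (b),
\begin{equation}\label{lip}
|f_\theta-f_{\theta'}|\lesssim|\eta-\eta'|+(1+N)\|V_B-V_{B'}\|_\infty .
\end{equation}
The set $\Theta$ is compact for $|\eta-\eta'|+\|V_B-V_{B'}\|_\infty$, so \eqref{lik} has a maximizer $\hat\theta=(\hat\gamma,\hat h,\hat B)$. We estimate the sample size by
\[
\hat n:=\{1+\hat B([0,g])\}\sum_{j\le M}(1-L_j).
\]

\begin{satz}\label{cons}
Under Assumptions \ref{A1}--\ref{A4},
\begin{align*}
|\hat\gamma-\gamma_0|&=O_P(n^{-2/5}), & \|\hat h-h_0\|_{W^2}&=O_P(n^{-4/15}),\\
\|V_{\hat B}-V_{B_0}\|_2&=O_P(n^{-8/25}), & \|V'_{\hat B}-V'_{B_0}\|_2&=O_P(n^{-8/75}),
\end{align*}
and $\hat n/n=1+O_P(n^{-8/25})$.
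\end{satz}

\begin{proof}
The functions $V_B$ are convex, uniformly bounded and uniformly Lipschitz. Their $t$-entropy in the supremum norm is therefore $O(t^{-1/2})$, and that of $\HH$ in $W^2$ is $O(t^{-1/(\beta-2)})$ \citep[Corollary 2.7.10, Theorem 2.7.1]{vw1996}. By \eqref{lip}, (a) and $\E N^2<\infty$, the $Q^{obs}\otimes\mu$-densities $f_\theta$ have Hellinger bracketing entropy $O(t^{-1/2})$. For such a class, the maximum likelihood estimator has Hellinger error $O_P(m^{-2/5})$, with constants that depend only on the entropy bound \citep[Theorem 7.4]{geer2000}. By (a) and Lemma~\ref{stab},
\[
|\hat\gamma-\gamma_0|+\|\hat h-h_0\|_{W^{-3}}=O_P(m^{-2/5}).
\]
The function $U:=I^3(\hat h-h_0)$ satisfies $\|U\|_2\lesssim\|\hat h-h_0\|_{W^{-3}}$ and $\|U\|_{W^{15}}\lesssim1$. Interpolation gives $\|U\|_{W^k}\lesssim\|U\|_2^{1-k/15}$ \citep[Theorem 5.2]{adams2003}. The case $k=5$ is the second claim. The case $k=3$ gives $\|\hat h-h_0\|_2=O_P(m^{-8/25})$, and Lemma~\ref{stab} gives the third claim.

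For $V:=V_{\hat B}-V_{B_0}$ we have
\[
\|V'\|_2^2=\int\{V(G)-V(c)\}(\hat B-B_0)(\dd c)\lesssim\|V\|_\infty\le(2\|V\|_2\|V'\|_2)^{1/2}.
\]
Hence $\|V'\|_2\lesssim\|V\|_2^{1/3}$, which is the fourth claim. Finally, $(\hat B-B_0)([0,g])$ is the slope of $V$ on $[g,G]$ and so is $O(\|V\|_2)$, while $\sum_j(1-L_j)$ is binomial with parameters $n$ and $\pi=1/\{1+B_0([0,g])\}$.
\end{proof}

Let $\ell v:=\dot f_{\theta_0}v/f_{\theta_0}$ be the score. The next statement takes the place of a nonsingular Fisher information.

\begin{kor}\label{info}
Under Assumptions \ref{A1}--\ref{A4}, all $v\in\VV$ satisfy
\[
|v_\gamma|+\|v_h\|_{W^{-3}}\lesssim\|\dot\lambda_{\theta_0}v\|\lesssim\|\ell v\|_{L^2(P_0)} .
\]
\end{kor}

\begin{proof}
Let $\VV_0$ be the dense subspace in which $v_h$ is smooth and $V=V_D$ for a finite signed measure $D$. For $v\in\VV_0$ and small $t>0$, Lemma~\ref{stab} applies to $\theta_0+tv$ with $\eps/2$ in place of $\eps$. Divide by $t$, let $t\to0$ and use (a). By (a) and (b), all three expressions are continuous on $\VV$.
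\end{proof}

Call a real functional $\Psi(\eta)$ \emph{smooth} if two conditions hold. First, it has a second derivative with respect to $|v_\eta|$ that is bounded on $[\eps-1,1/\eps]\times\HH$. Second, $\dot\Psi_{\eta_0}$ is nonzero and continuous for the norm $|v_\gamma|+\|v_h\|_{W^{-3}}$. The effect $\gamma$ is smooth. So are the life expectancies at the constant covariate levels $\iota=0,1$,
\begin{equation}\label{le}
\Psi_\iota(\eta):=\int_0^\infty e^{-(1+\iota\gamma)H}=\int_0^Ae^{-(1+\iota\gamma)H}+\frac{e^{-(1+\iota\gamma)H(A)}}{(1+\iota\gamma)h(A)} .
\end{equation}
Indeed, the last expression shows the first condition. The derivative in $h$ is the integral of $v_h$ over $[0,\infty)$ against the weight $a\mapsto-(1+\iota\gamma)\int_a^\infty e^{-(1+\iota\gamma)H}$, which belongs to $W^3$ on $[0,G]$. The constant value of $v_h$ beyond $G$ is its integral against a bump function in $(A,G)$.

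For smooth $\Psi$, Corollary~\ref{info} and the Riesz theorem give a unique $\psi$ in the $L^2(P_0)$-closure of $\ell\VV$ with
\begin{equation}\label{riesz}
P_0[\psi\,\ell v]=\dot\Psi_{\eta_0}v\quad\text{for all }v\in\VV,\qquad 0<\sigma^2:=P_0\psi^2<\infty .
\end{equation}

We estimate $\Psi$ by one penalized scoring step. Let $\tilde\theta$ maximize the likelihood of the first $m_1:=\lceil m/\log m\rceil$ records, the \emph{pilot}, and put $m_2:=m-m_1$. Let $\tilde\mu$ be $\mu$ with $\Gamma$ replaced by the empirical distribution of the birthdates observed in the pilot. Put $\tilde\ell v:=\dot f_{\tilde\theta}v/f_{\tilde\theta}$ and
\begin{align*}
\hat J(v,\bar v)&:=\frac1{m_2}\sum_{j>m_1}\int(\tilde\ell v\;\tilde\ell\bar v\;f_{\tilde\theta})(Z_j,\cdot)\diff\tilde\mu,\\
\|v\|_m^2&:=m^{0.52}|v_\eta|^2+m^{0.62}\|V\|_2^2+m^{0.2}\|V'\|_2^2 .
\end{align*}
As $\hat J$ is bounded and nonnegative, the linear equation
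\begin{equation}\label{ridge}
\hat J(\hat v,v)+m^{-1}\langle\hat v,v\rangle_m=\dot\Psi_{\tilde\eta}v\quad\text{for all }v\in\VV
\end{equation}
has a unique solution $\hat v\in\VV$. The estimator and its standard error are
\begin{equation}\label{est}
\hat\Psi:=\Psi(\tilde\eta)+\frac1{m_2}\sum_{j>m_1}\tilde\ell\hat v(O_j),\qquad
\widehat{SE}:=\big(\dot\Psi_{\tilde\eta}\hat v/m_2\big)^{1/2}.
\end{equation}
Neither involves $n$.

\begin{satz}\label{normal}
Assume \ref{A1}--\ref{A4} and let $\Psi$ be smooth, for instance a life expectancy \eqref{le}. Then, as $n\to\infty$,
\[
\hat\Psi-\Psi(\eta_0)=\frac1M\sum_{j=1}^M\psi(O_j)+o_P(n^{-1/2}),\qquad M\,\widehat{SE}^2\overset{p}{\to}\sigma^2 ,
\]
so that $\{\hat\Psi-\Psi(\eta_0)\}/\widehat{SE}$ is asymptotically standard normal. If $\theta_0$ also satisfies the bounds of \ref{A1} with some larger $\eps$, then $\hat\Psi$ is asymptotically efficient in the model for the records with $\theta$, $\Gamma$ and $Q$ unknown.
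\end{satz}

\begin{proof}
Put $\delta:=\theta_0-\tilde\theta$ and $\hat\psi:=\tilde\ell\hat v$. Theorem~\ref{cons} gives $\|\delta\|_m=o_P(1)$, because $0.52<8/15$, $0.62<16/25$ and $0.2<16/75$. The definition of $|v|_z$ and (c) give
\begin{equation}\label{small}
\sup_z|v|_z\lesssim m^{-0.1}\|v\|_m,\qquad \Big(\int|v|_z^4\diff Q^{obs}\Big)^{1/2}\lesssim m^{-0.515}\|v\|_m^2 .
\end{equation}
Define $\langle\psi_1,\psi_2\rangle_\sim:=m_2^{-1}\sum_{j>m_1}\int(\psi_1\psi_2f_{\tilde\theta})(Z_j,\cdot)\diff\mu$, with the true $\mu$. Section~\ref{gam} shows that, uniformly in $v$ and $\bar v$,
\begin{equation}\label{gram}
|\hat J(v,\bar v)-\langle\tilde\ell v,\tilde\ell\bar v\rangle_\sim|\le o_P(m^{-1})\|v\|_m\|\bar v\|_m .
\end{equation}
Therefore \eqref{ridge} reads
\begin{equation}\label{ridge2}
\langle\hat\psi,\tilde\ell v\rangle_\sim+\Omega(\hat v,v)=\dot\Psi_{\tilde\eta}v ,
\end{equation}
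where $\Omega$ is a symmetric bilinear form. With probability tending to one, $m\,\Omega(v,v)/\|v\|_m^2\in[1/2,2]$ for all $v\neq0$.

\emph{Step 1: $\psi$ nearly solves the empirical version of \eqref{riesz}.} We claim that
\begin{equation}\label{approx}
\sup_{\|v\|_m\le1}|\langle\psi,\tilde\ell v\rangle_\sim-\dot\Psi_{\tilde\eta}v|=o_P(m^{-1/2}).
\end{equation}
Given the pilot, $v\mapsto\langle\psi,\tilde\ell v\rangle_\sim$ is the average of the independent linear functionals $v\mapsto\int(\psi\dot f_{\tilde\theta}v)(Z_j,\cdot)\diff\mu$ on a Hilbert space. By (b) and \eqref{small}, their norms have second moment $O(m^{-0.2})$. So the average is within $O_P(m^{-0.6})$ of its expectation. By (b), \eqref{small} and H\"older's inequality, the expectation is within $O(m^{-0.515}\|\delta\|_m)$ of $v\mapsto P_0[\psi\,\ell v]$, which is $\dot\Psi_{\eta_0}$. The latter is within $O(m^{-0.52}\|\delta\|_m)$ of $\dot\Psi_{\tilde\eta}$. This proves \eqref{approx}.

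\emph{Step 2: $\hat\psi$ converges to $\psi$.} Fix $v^*\in\VV$ and put $v:=\hat v-v^*$. By \eqref{ridge2} and \eqref{approx},
\[
\|\tilde\ell v\|_\sim^2+\Omega(v,v)=\langle\psi-\tilde\ell v^*,\tilde\ell v\rangle_\sim-\Omega(v^*,v)+o_P(1)\,\Omega(v,v)^{1/2}.
\]
The Cauchy--Schwarz inequality yields
\begin{equation}\label{energy}
\{\|\tilde\ell v\|_\sim^2+\Omega(v,v)\}^{1/2}\le\|\psi-\tilde\ell v^*\|_\sim+\Omega(v^*,v^*)^{1/2}+o_P(1).
\end{equation}
Here $\Omega(v^*,v^*)=O_P(m^{-0.38})$. By (b), $f_{\tilde\theta}\to f_{\theta_0}$ and $\tilde\ell v^*\to\ell v^*$ uniformly, in probability. By the law of large numbers, the right side of \eqref{energy} thus tends to $\|\psi-\ell v^*\|_{L^2(P_0)}$, which the choice of $v^*$ makes arbitrarily small. Hence
\begin{equation}\label{conv}
\|\hat\psi-\psi\|_\sim=o_P(1),\qquad\Omega(\hat v,\hat v)=o_P(1).
\end{equation}
With $v=\hat v$ in \eqref{ridge2}, this gives $\dot\Psi_{\tilde\eta}\hat v\overset{p}{\to}\sigma^2$.

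\emph{Step 3: the expansion.} Condition on the pilot and on all $Z_j$, which fixes $\hat v$. We have $\int\hat\psi f_{\tilde\theta}\diff\mu=0$ for every $z$. By Taylor's formula and (b), the average in \eqref{est} therefore has conditional expectation
\[
\langle\hat\psi,\tilde\ell\delta\rangle_\sim+O\Big(\|\hat\psi\|_\sim\Big\{\frac1{m_2}\sum_{j>m_1}|\delta|_{Z_j}^4\Big\}^{1/2}\Big).
\]
The remainder is $o_P(m^{-1/2})$ by \eqref{small}, since $\delta$ is independent of these $Z_j$. By \eqref{ridge2}, the first term is $\dot\Psi_{\tilde\eta}\delta-\Omega(\hat v,\delta)$. As $\Omega(\delta,\delta)=o_P(m^{-1})$ and $|\delta_\eta|^2=o_P(m^{-1/2})$, it equals $\Psi(\eta_0)-\Psi(\tilde\eta)+o_P(m^{-1/2})$.

Like every $\ell v$, the function $\psi$ has conditional mean zero given $Z$. The centred average thus differs from $m_2^{-1}\sum_{j>m_1}\psi(O_j)$ by a centred term of conditional variance $O(\|\hat\psi-\psi\|_\sim^2/m)$. Now \eqref{conv} and $m_1/m\to0$ give the expansion.

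\emph{Step 4: efficiency.} For small $t\ge0$, replace $\theta_0$ by $\theta_0+tv$, where $v\in\VV_0$ has $D\ge0$. At the same time, tilt $Q^{obs}$ and $\Gamma$ by $1+t\varphi_1$ and $1+t\varphi_2$, with $\varphi_1,\varphi_2$ bounded and centred. By (a), the assumptions remain true. The scores $\ell v+\varphi_1(z)+(1-l)\varphi_2(c)$ form a convex cone, whose closed linear span contains $\psi$. The last two summands are orthogonal to $\ell\VV$. For $\varphi_2$ this holds because, on $\{l=0\}$, the integral of $f_\theta$ over $y$ is $1/\alpha_\theta(z)$ for every $c$. By \eqref{riesz}, $\psi$ is the efficient influence function. For a convex tangent cone, an estimator with this influence function is regular and attains the convolution bound \citep[Theorem 25.20, Lemma 25.23]{vaart1998}.
\end{proof}

The hazard at a single age $a$ is not a smooth functional. Let $\varphi\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\dots,\beta-1$. Put $\varphi_b:=b^{-1}\varphi((\cdot-a)/b)$ with $b:=M^{-1/(2\beta+5)}$, and let $\check h(a)$ be the estimator \eqref{est} of the linear functional $\int\varphi_bh$. The following is proved in Section~\ref{mm}.

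\begin{satz}\label{minimax}
Assume \ref{A1}--\ref{A4}, fix $\gamma_0$, $\Pi$ and $Q$, and let $s<a<A$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\Pi((g-a,G-a))>0$, then $\check h(a)-h_0(a)=O_P(n^{-\beta/(2\beta+5)})$ uniformly in $h_0\in\HH$.
\item If $\Pi$ is uniform on $[0,G)$, then for some $t>0$
\[
\liminf_{n\to\infty}\ \inf_{\bar h}\ \sup_{h_0\in\HH}\p\big(|\bar h-h_0(a)|\ge t\,n^{-\beta/(2\beta+5)}\big)>0,
\]
even if the estimators $\bar h$ may use $n$, $\gamma_0$, $\Pi$ and $Q$.
\end{enumerate}
\end{satz}

Completely observed lifespans give the rate $n^{-\beta/(2\beta+1)}$. Under uniform births, the design thus turns hazard estimation at these ages into an inverse problem of degree exactly two.

\section{Example}\label{secexa}

Take the model of \citet{sieg2025}, with $\Pi$ uniform on $[0,G)$ and $H(a)=\vartheta a$ for some $\vartheta\in(\eps,1/\eps)$, and let $s<A$. Suppose first that every covariate path is constant, $z\equiv\iota$. For $l=1$, formula \eqref{lambda} becomes
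\[
\lambda_\theta=s^{-1}\big\{e^{-(1+\iota\gamma)H(y-g)}-e^{-(1+\iota\gamma)H(y)}\big\},\qquad g<y<G,
\]
and for $l=0$ it involves only ages up to $s$. Add to $H$ a small nonnegative bump function supported in $(s,A)$. The distribution of the data stays the same, while both life expectancies decrease. They are therefore not identified, even if $n$ and $\Pi$ are known. The same holds for any covariate if $\gamma=0$, and hence without a covariate.

Now let $Z$ be a Markov covariate with $\gamma\neq0$. Theorem~\ref{normal} gives the asymptotic 95\% confidence interval $\hat\Psi_0\pm1.96\,\widehat{SE}$, whose length is of order $n^{-1/2}$. Within \ref{A1}--\ref{A4}, the interval remains valid if the hazard depends on age, if foundations follow a trend or cluster on certain days, and if they begin at an unknown date. It also remains valid if $G$ overstates the number of cohorts, provided that the covariate histories reach back far enough.

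The counts published by \citet{sieg2025} contain no covariate histories, so we give no numerical estimate. Our results are asymptotic, and $\sigma^2$ may be large if the study is short, the effect is weak or old units are rare. The bound $\beta\ge12$ has not been optimized. The most restrictive assumptions are that the covariate does not influence foundations and that its paths are independent across units. With frailty or cohort effects we have proved identification, but no rate.

\appendix

\section{Stability of the inversion (Lemma \ref{stab})}\label{app1}

By \ref{A3}(i), $\lambda_\theta-\lambda_{\theta_0}$ and $\alpha_\theta-\alpha_{\theta_0}$ have $L^2$-norms $O(\Delta)$ when $Q$ is replaced by the Lebesgue measure on the episodes. Only episodes will be used. Put
\[
\phi:=e^{-\gamma H},\qquad p:=(1/\phi)',\qquad q:=\phi',\qquad F:=(1+\gamma)he^{-(1+\gamma)H}.
\]
On the negative axis, $\phi=1$ and $p=q=0$. On $[0,\infty)$, $p=\gamma h/\phi$ and $q=-\gamma h\phi$. The subscript $0$ refers to $\theta_0$. Let $c_0$ be the smallest point in the support of $B_0$. By \ref{A2} we can fix $a_0>0$ with
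\[
\Gamma((g,G-2a_0])>0,\qquad c_0+A+2a_0\le g .
\]

\emph{Step 1: the youngest ages.} Let $c\in(g,G-2a_0]$ and $y=c+a$ with $0\le a\le a_0$. Then $k_\eta(c,y,z_{uw})$ equals $h(a)e^{-H(a)}$ if $w<g$, and it equals $F(a)$ if $u<g$ and $w>G-a_0$. Both densities are thus within $O(\Delta)$ of their true values in $L^2[0,a_0]$. By integration, the survival functions are uniformly within $O(\Delta)$ of theirs, and they are bounded away from zero. So the hazards $h$ and $(1+\gamma)h$ obey the same $L^2$-bound, and
\begin{equation}\label{young}
|\gamma-\gamma_0|+\|p-p_0\|_{L^2[0,a_0]}+\|q-q_0\|_{L^2[0,a_0]}\lesssim\Delta .
\end{equation}
If $|\gamma|<|\gamma_0|/2$, then $\Delta$ is bounded away from zero and the first claim of the lemma is trivial. In Steps 2--4 we may therefore assume that $|p(0)|\ge\eps|\gamma_0|/2$.

\emph{Step 2: test functions that select cohorts.} The Volterra equation $p(0)\varrho_1+p'*\varrho_1=-p'/p(0)$ has a solution on $[0,G+1]$, and Gronwall's inequality bounds it uniformly. The measure $\varrho:=\delta_0/p(0)+\varrho_1(x)\dd x$ satisfies $\varrho*p=1$ on that interval, since $\varrho*p$ starts at one and has derivative zero.

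Fix a smooth $\omega_1$ that is zero on $(-\infty,-1/2]$ and one on $[0,\infty)$. For a fixed $\omega\in C_c^\infty(-\infty,g)$ and any $\zeta\in C_c^\infty(0,G)$ define
\begin{equation}\label{T}
T(u,w):=-\omega_1(u)\int\partial_u\{\omega(u+x)\zeta(w-u-x)\}\,\varrho(\dd x).
\end{equation}
From $\varrho*p=1$ we obtain
\begin{equation}\label{select}
\int T(u,w)\,p(u-c)\diff u=\omega(c)\,\zeta(w-c)\qquad\text{for }c\ge0 .
\end{equation}
The function $T$ is smooth. By Minkowski's inequality, its derivatives of order $k\le2$ have $L^2$-norm $O(\|\zeta\|_{W^{k+1}})$. For each $(u,w)$ in its support there is a $c'\in\operatorname{supp}\omega$ with
\begin{equation}\label{supp}
-1/2\le u\le c',\qquad w-c'\in\operatorname{supp}\zeta .
\end{equation}

\emph{Step 3: the oldest cohort.} For $u<w<g$, formula \eqref{alpha} reads
\begin{gather*}
\alpha_\theta(z_{uw})=1+\int\frac{\phi(w-c)}{\phi(u-c)}\,\nu(\dd c),\\
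\nu(\dd c):=\{e^{-H(g-c)}-e^{-H(G-c)}\}B(\dd c).
\end{gather*}
Choose $\omega\ge0$ with support in $(c_0-a_0,c_0+a_0)$ and $\omega(c_0)>0$. Then $\nu(\omega):=\int\omega\diff\nu$ is bounded, and $\nu_0(\omega)$ is bounded away from zero. Let $\zeta\in C_c^\infty(0,A+a_0)$. By \eqref{supp}, $T$ has compact support in $\{-1<u<w<g\}$. Integration by parts and \eqref{select} give
\begin{align*}
\iint\partial_u\partial_wT\cdot\alpha_\theta(z_{uw})\diff u\diff w&=\nu(\omega)\int\zeta q,\\
\iint\partial_u\partial_wT\cdot\alpha_{\theta_0}(z_{uw})\diff u\diff w&=\nu_0(\omega)\int\zeta q_0+\mathcal R,
\end{align*}
where
\[
\mathcal R:=\iiint T(u,w)\,(p_0-p)(u-c)\,q_0(w-c)\diff u\diff w\,\nu_0(\dd c).
\]
In $\mathcal R$ we have $c\ge c_0$ and $u<c_0+a_0$. Thus $p_0-p$ enters only at ages below $a_0$, where \eqref{young} controls it, and $|\mathcal R|\lesssim\Delta\|\zeta\|_{W^1}$. Subtraction gives
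\[
\Big|\nu(\omega)\int\zeta q-\nu_0(\omega)\int\zeta q_0\Big|\lesssim\Delta\|\zeta\|_{W^3}.
\]
Insert one fixed nonzero $\zeta\ge0$ with support in $(0,a_0)$. Then $|\int\zeta q_0|$ is bounded away from zero, and \eqref{young} yields $|\nu(\omega)-\nu_0(\omega)|\lesssim\Delta$. Consequently
\begin{equation}\label{old}
\Big|\int\zeta(q-q_0)\Big|\lesssim\Delta\|\zeta\|_{W^3}\qquad\text{for all }\zeta\in C_c^\infty(0,A+a_0).
\end{equation}

\emph{Step 4: from $q$ to $h$.} Define $\|\cdot\|_*$ like $\|\cdot\|_{W^{-3}}$, but with test functions supported in $[0,A+a_0)$. A partition of unity, \eqref{young} and \eqref{old} give $\|q-q_0\|_*\lesssim\Delta$. The operator $I$ and multiplication by a function with three bounded derivatives are bounded for $\|\cdot\|_*$, because their adjoints act boundedly on these test functions. Since $\gamma h=-q/\phi$ and $\phi-\phi_0=I(q-q_0)$,
\[
\gamma_0(h-h_0)=-\frac{q-q_0}{\phi}+\frac{q_0\,I(q-q_0)}{\phi\,\phi_0}-(\gamma-\gamma_0)h .
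\]
Hence $\|h-h_0\|_*\lesssim\Delta$. A test function in $(A,A+a_0)$ shows that the constant value of $h-h_0$ on $[A,G]$ is $O(\Delta)$. A second partition of unity gives $\|h-h_0\|_{W^{-3}}\lesssim\Delta$, and the first claim is proved.

\emph{Step 5: the birth distribution.} We have
\[
|k_\eta-k_{\eta_0}|(c,y,z)\lesssim|\gamma-\gamma_0|+|h-h_0|(y-c)+\|h-h_0\|_2 ,
\]
and the same bound without the middle term holds for $S_\eta-S_{\eta_0}$. By Minkowski's inequality and \eqref{young},
\[
\Delta':=\|\lambda_{(\eta_0,B)}-\lambda_{\theta_0}\|\lesssim\Delta+\|h-h_0\|_2 .
\]
For $u<y<w$ and $c\le g<y$,
\begin{equation}\label{running}
k_\eta(c,y,z_{uw})=F(y-c)/\phi(u-c).
\end{equation}
Put $g':=g+s/4$, $\varpi(c):=\int_{g'}^{g+s/2}F_0(y-c)\diff y$ and $D(\dd c):=\varpi(c)(B-B_0)(\dd c)$. Integrating over $g'<y<g+s/2<w<G$ shows that
\[
E(u):=\int\frac{D(\dd c)}{\phi_0(u-c)}
\]
has norm $O(\Delta')$ in $L^2[-1,g']$. For $u<0$ we have $E(u)=D([0,g])$, so this number is $O(\Delta')$. For $u\ge0$, Taylor's formula for $1/\phi_0$ gives
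\[
E-D([0,g])=p_0(0)V_D+p_0'*V_D .
\]
This Volterra equation implies $\|V_D\|_{L^2[0,g']}\lesssim\Delta'$.

Now let $\|\varphi\|_2\le1$ and put $\zeta(c):=\varpi(c)^{-1}\int_0^G(u-c)_+\varphi(u)\diff u$ on $[0,g]$. Extend $\zeta$ to a function of bounded $W^2[0,g']$-norm that vanishes near $g'$. Then
\[
\int_0^G\varphi\,(V_B-V_{B_0})=\int\zeta\diff D=\int_0^{g'}\zeta''V_D\lesssim\Delta' .
\]
The supremum over $\varphi$ gives the second claim. \qed

\section{Supplement}

\subsection{Derivation of Properties (a)--(c)}\label{props}

For $\kappa\in W^1[0,g]$ put $[V,\kappa]:=\kappa(g)V'(G)-\int_0^g\kappa'V'$. By Fubini's theorem, $[V_B,\kappa]=\int\kappa\diff B$. This extends \eqref{lambda} and \eqref{alpha} to all of $\VV$, and $f_\theta$ to a neighbourhood of $\Theta$.

(a) On $\Theta$, the quantities $k_\eta$, $S_\eta$ and $B([0,g])$ lie between positive constants. Hence so do $\lambda_\theta$, $\alpha_\theta$ and $f_\theta$. Since $\int_{\{l=0\}}\lambda_\theta\diff\mu=1$, we have $\lambda_\theta=f_\theta/\int_{\{l=0\}}f_\theta\diff\mu$. Taking differences or derivatives in this identity gives the two inequalities.

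(b) Fix $z$ and $y\in(g,G)$. Consider the continuous functions $\kappa$ on $[0,g]$ that belong to $W^2$ between consecutive jumps of $z$. Give them the norm $\|\kappa\|_{(z)}:=\|\kappa\|_\infty+\|\kappa'\|_\infty+\|\kappa''\|_2$, with derivatives taken between the jumps. They form a Banach space with $\|\kappa_1\kappa_2\|_{(z)}\le2\|\kappa_1\|_{(z)}\|\kappa_2\|_{(z)}$. The function $\Lambda(c):=-\log S_\eta(c,y,z)$ has the derivatives
\begin{align*}
\Lambda'(c)&=-h(0)\{1+\gamma z(c)\}-\int_c^yh'(t-c)\{1+\gamma z(t)\}\diff t,\\
\Lambda''(c)&=h'(0)\{1+\gamma z(c)\}+\int_c^yh''(t-c)\{1+\gamma z(t)\}\diff t .
\end{align*}
Thus $\Lambda$ and $h(y-\cdot)\{1+\gamma z(y)\}$ have norm $O((1+|\gamma|)\|h\|_{W^2})$, uniformly in $y$ and $z$. Both are linear in $h$ and affine in $\gamma$. By the exponential series, $\eta\mapsto k_\eta(\cdot,y,z)$ is a smooth map into this space, and it is uniformly bounded on $\Theta$ together with its first two derivatives.

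The definition gives $|[V,\kappa]|\lesssim\|\kappa\|_{(z)}\|V'\|_2$. Integration by parts gives
\begin{multline*}
[V,\kappa]=\kappa(g)V'(G)-\kappa'(g-)V(g)+\int_0^g\kappa''V\\
+\sum_{0<\tau_k<g}\{\kappa'(\tau_k+)-\kappa'(\tau_k-)\}V(\tau_k).
\end{multline*}
As $V$ is affine on $[g,G]$, we have $|V(g)|+|V'(G)|\lesssim\|V\|_2$. Therefore also $|[V,\kappa]|\lesssim\|\kappa\|_{(z)}\{\|V\|_2+\sum_k|V(\tau_k)|\}$.

For $l=1$, the product rule now gives the bounds in (b) for $\lambda_\theta=[V_B,k_\eta(\cdot,y,z)]$. For $l=0$ they follow from $\|v_h\|_\infty\lesssim|v_\eta|$. They pass to $\alpha_\theta$ by integration, and to $f_\theta$ by (a) and the quotient rule.

(c) By H\"older's inequality and \ref{A3}(ii),
\[
\E\Big(\sum_k|V(\tau_k)|\Big)^4\le\E N^3\sum_kV(\tau_k)^4\lesssim\|V\|_4^4 .
\]
Further, $\|V\|_2^4\lesssim\|V\|_4^4\le\|V\|_2^2\|V\|_\infty^2\le2\|V\|_2^3\|V'\|_2$. \qed

\subsection{Proof of Inequality \ref{gram}}\label{gam}

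Only the records with $l=0$ involve $\Gamma$. For them, $\tilde\ell v=\dot\lambda v/\lambda-\dot\alpha v/\alpha$, with everything evaluated at $\tilde\theta$. For each $c$, $\lambda$ is a probability density in $y$, so $\dot\lambda v$ integrates to zero and the cross terms vanish. The only part of the integral in $\hat J$ that depends on the distribution of $c$ is therefore the integral of $i(c)/\alpha(z)$, where $i(c)$ is the information in a right-censored lifespan:
\begin{gather*}
i(c)=\int_c^G\rho_v(c,y)\,\rho_{\bar v}(c,y)\,k_{\tilde\eta}(c,y,z)\diff y,\\
\rho_v(c,y):=\frac{v_h(y-c)}{\tilde h(y-c)}+\frac{v_\gamma z(y)}{1+\tilde\gamma z(y)} .
\end{gather*}
Since $\|v_h\|_\infty+\|v_h'\|_\infty\lesssim|v_\eta|$, the function $i$ is Lipschitz with constant $O(|v_\eta||\bar v_\eta|)$, uniformly in $z$. The empirical distribution function of the pilot birthdates is uniformly within $O_P(m_1^{-1/2})$ of that of $\Gamma$. Integration by parts bounds the left side of \eqref{gram} by
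\[
O_P(m_1^{-1/2})\,|v_\eta||\bar v_\eta|\le O_P(m_1^{-1/2}m^{-0.52})\,\|v\|_m\|\bar v\|_m ,
\]
and $m_1^{-1/2}m^{-0.52}=o(m^{-1})$. \qed

\subsection{Proof of Theorem \ref{minimax}}\label{mm}

At ages that are reached during the study, the date of death improves Corollary~\ref{info} by one derivative.

\begin{lem}\label{local}
Under the conditions of Theorem~\ref{minimax}(i), there is an open interval $\mathcal U\ni a$ such that
\[
\Big|\int\zeta v_h\Big|\lesssim\|\zeta\|_{W^2}\|\ell v\|_{L^2(P_0)}\qquad\text{for all }\zeta\in C_c^\infty(\mathcal U),\ v\in\VV .
\]
\end{lem}

\begin{proof}
It suffices to take $v\in\VV_0$, with $V=V_D$. Put $\Delta:=\|\dot\lambda_{\theta_0}v\|$. Let $\dot F$ and $\dot p$ be the derivatives of $F$ and $p$ in the direction $v$. Both are combinations of $v_\gamma$, $v_h$ and $Iv_h$ whose coefficients have three bounded derivatives. So $\|\dot F\|_{W^{-3}}+\|\dot p\|_{W^{-3}}\lesssim\Delta$ by Corollary~\ref{info}.

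Choose a bump function $\omega\ge0$ with $\int\omega\diff B_0>0$, and an interval $\mathcal U\subset(0,G)$ around $a$, such that $\operatorname{supp}\omega+\overline{\mathcal U}\subset(g,G)$. As $a>s$, the support of $\omega$ lies below $g$. Define $T(u,y)$ by \eqref{T}, with $\varrho$ built from $p_0$. By \eqref{supp}, its support lies in a fixed compact subset of $\{-1<u<g<y<G\}$. There, \eqref{running} holds for all $w$ in a fixed interval below $G$. Differentiate $\lambda_\theta$ in the direction $v$, integrate against $-\partial_uT$ and use \eqref{select}. This gives
\begin{multline*}
\int\omega\diff D\int\zeta F_0+\int\omega\diff B_0\int\zeta\dot F\\
+\iint\dot p(u-c)\Big\{\int T(u,y)F_0(y-c)\diff y\Big\}\diff u\,B_0(\dd c)=O(\Delta\|\zeta\|_{W^2}).
\end{multline*}
For $u\ge c$, the expression in braces is
\[
-\iint\{\omega'(u+x)\zeta(t)-\omega(u+x)\zeta'(t)\}F_0(u-c+x+t)\diff t\,\varrho(\dd x).
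\]
As a function of $u-c\in[0,G]$, it has $W^3$-norm $O(\|\zeta\|_{W^1})$. The third term is therefore $O(\Delta\|\zeta\|_{W^1})$. One fixed nonzero $\zeta\ge0$ now shows that $|\int\omega\diff D|\lesssim\Delta$. Hence $|\int\zeta\dot F|\lesssim\Delta\|\zeta\|_{W^2}$, first for smooth $\zeta$ and then for all $\zeta\in W^2$ with compact support in $\mathcal U$. Finally, differentiating $\log F$ gives
\[
v_h=h_0\dot F/F_0-v_\gamma h_0\{(1+\gamma_0)^{-1}-H_0\}+(1+\gamma_0)h_0\,Iv_h ,
\]
and $|\int\zeta h_0\,Iv_h|\lesssim\|\zeta\|_{W^2}\|v_h\|_{W^{-3}}$. Corollary~\ref{info} completes the proof.
\end{proof}

(i) We have $\|\varphi_b\|_{W^2}\lesssim b^{-5/2}$. By Lemma~\ref{local}, the linear functionals $b^{5/2}\int\varphi_bh$ have representers \eqref{riesz} with bounded $L^2(P_0)$-norms. Step~1 in the proof of Theorem~\ref{normal} uses only this norm. Inequality \eqref{energy} with $v^*=0$ then gives $\|\hat\psi\|_\sim^2+\Omega(\hat v,\hat v)=O_P(1)$. As in Step~3, the conditional bias is $o_P(m^{-1/2})$ and the conditional variance is $O_P(m^{-1})$. The estimator \eqref{est} is linear in the functional, and $|\int\varphi_bh_0-h_0(a)|\lesssim b^\beta$. Therefore
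\[
\check h(a)-h_0(a)=O_P(b^{-5/2}m^{-1/2}+b^\beta)=O_P(m^{-\beta/(2\beta+5)}).
\]
No constant here or in Theorem~\ref{cons} depends on $h_0$.

(ii) Put $b:=n^{-1/(2\beta+5)}$ and $\Xi:=b^{\beta+2}\varphi_0((\cdot-a)/b)$, where $\varphi_0\in C_c^\infty(-1,1)$ and $\varphi_0''(0)\ne0$. Compare $h_0:=1$ with $h_1:=1+\Xi''$. If $\varphi_0$ is scaled down enough and $n$ is large, then $h_1\in\HH$ and $\Xi$ has its support in $(s,A)$. The two hazards differ at $a$ by a fixed multiple of $b^\beta$. They give the same $\lambda$ for $l=0$. For $l=1$, with $k(c):=k_{\eta_0}(c,y,z)$,
\begin{multline*}
s(\lambda_{\theta_1}-\lambda_{\theta_0})=\int_0^gk(c)\,\Xi''(y-c)\diff c\\
-\int_0^gk(c)\int_c^y\Xi''(t-c)\{1+\gamma_0z(t)\}\diff t\diff c+O(b^{2\beta}).
\end{multline*}
By Section~\ref{props}, $\|k\|_{(z)}\lesssim1$. The function $c\mapsto\Xi(y-c)$ has its support in $(0,g)$. Two integrations by parts thus bound the first term by a multiple of $\|\Xi\|_2+\sum_k|\Xi(y-\tau_k)|$.

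In the second term, the inner integral is a combination, with bounded coefficients, of $\Xi'(\tau-c)$ for $\tau=y$ and for the jumps $\tau=\tau_k<y$. As $\Xi(\tau-g)=0$, one integration by parts gives
\[
\Big|\int_0^gk(c)\,\Xi'(\tau-c)\diff c\Big|\lesssim|\Xi(\tau)|+\|\Xi\|_2 ,
\]
and $\Xi(y)=0$. With \ref{A3}(ii) we conclude that
\[
\|\lambda_{\theta_1}-\lambda_{\theta_0}\|\lesssim\|\Xi\|_2+b^{2\beta}\lesssim b^{\beta+5/2}=n^{-1/2}.
\]
Each of the $n$ units either yields a record, with $Q\otimes\mu$-subdensity $\pi\lambda$, or is unobserved. The subdensity and the probability of being unobserved are both bounded away from zero. So the $\chi^2$-divergence between the two hypotheses is $O(1/n)$ for one unit and bounded for the sample. For bounded $\chi^2$-divergence, the larger error probability of any test is bounded away from zero \citep[Theorem 2.2]{tsybakov2009}. This gives the claim with $t=|\varphi_0''(0)|/2$. \qed

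\begin{thebibliography}{99}

\bibitem[Adams and Fournier(2003)]{adams2003}
Adams, R.A., Fournier, J.J.F., 2003. Sobolev Spaces, 2nd ed. Academic Press, Amsterdam.

\bibitem[Brinch(2007)]{brinch2007}
Brinch, C.N., 2007. Nonparametric identification of the mixed hazards model with time-varying covariates. Econometric Theory 23, 349--354.

\bibitem[Brookmeyer and Gail(1987)]{brookmeyer1987}
Brookmeyer, R., Gail, M.H., 1987. Biases in prevalent cohorts. Biometrics 43, 739--749.

\bibitem[Bruckstein et~al.(1985)]{bruckstein1985}
Bruckstein, A.M., Levy, B.C., Kailath, T., 1985. Differential methods in inverse scattering. SIAM Journal on Applied Mathematics 45, 312--335.

\bibitem[Efron and Petrosian(1999)]{efron1999}
Efron, B., Petrosian, V., 1999. Nonparametric methods for doubly truncated data. Journal of the American Statistical Association 94, 824--834.

\bibitem[Gill and Keiding(2010)]{gill2010}
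Gill, R.D., Keiding, N., 2010. Product-limit estimators of the gap time distribution of a renewal process under different sampling patterns. arXiv:1003.0182.

\bibitem[Hausman and Woutersen(2014)]{hausman2014}
Hausman, J.A., Woutersen, T., 2014. Estimating a semi-parametric duration model without specifying heterogeneity. Journal of Econometrics 178, 114--131.

\bibitem[Heckman and Singer(1984)]{heckman1984}
Heckman, J.J., Singer, B., 1984. Econometric duration analysis. Journal of Econometrics 24, 63--132.

\bibitem[Heckman and Taber(1994)]{taber1994}
Heckman, J.J., Taber, C.R., 1994. Econometric mixture models and more general models for unobservables in duration analysis. Statistical Methods in Medical Research 3, 279--299.

\bibitem[Hirshberg and Wager(2021)]{hirshberg2021}
Hirshberg, D.A., Wager, S., 2021. Augmented minimax linear estimation. Annals of Statistics 49, 3206--3227.

\bibitem[Laslett(1982)]{laslett1982}
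Laslett, G.M., 1982. The survival curve under monotone density constraints with applications to two-dimensional line segment processes. Biometrika 69, 153--160.

\bibitem[Mandel et~al.(2018)]{mandel2018}
Mandel, M., de~U\~na-\'Alvarez, J., Simon, D.K., Betensky, R.A., 2018. Inverse probability weighted Cox regression for doubly truncated data. Biometrics 74, 481--487.

\bibitem[Murray and Nelson(2000)]{murray2000}
Murray, C.J., Nelson, C.R., 2000. State-space modeling of the relationship between air quality and mortality. Journal of the Air \& Waste Management Association 50, 1075--1080.

\bibitem[Prentice and Pyke(1979)]{prentice1979}
Prentice, R.L., Pyke, R., 1979. Logistic disease incidence models and case-control studies. Biometrika 66, 403--411.

\bibitem[Shen(2010)]{shen2010}
Shen, P.S., 2010. Nonparametric analysis of doubly truncated data. Annals of the Institute of Statistical Mathematics 62, 835--853.

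\bibitem[Sieg et~al.(2025)]{sieg2025}
Sieg, F., Toparkus, A.M., Wei{\ss}bach, R., 2025. Censored lifespans in a double-truncated sample: Maximum likelihood inference for the exponential distribution. arXiv preprint, April 2025.

\bibitem[Toparkus and Wei{\ss}bach(2025)]{topaweis2025}
Toparkus, A.M., Wei{\ss}bach, R., 2025. Testing truncation dependence: The Gumbel-Barnett copula. Journal of Statistical Planning and Inference 234, 106194.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

\bibitem[van~de Geer(2000)]{geer2000}
van~de Geer, S., 2000. Empirical Processes in M-Estimation. Cambridge University Press, Cambridge.

\bibitem[van~der Laan(1996)]{laan1996}
van~der Laan, M.J., 1996. Efficiency of the NPMLE in the line-segment problem. Scandinavian Journal of Statistics 23, 527--550.

\bibitem[van~der Vaart(1998)]{vaart1998}
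van~der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.

\bibitem[van~der Vaart and Wellner(1996)]{vw1996}
van~der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

\bibitem[Wang et~al.(2023)]{wang2023}
Wang, T., Ratcliffe, S.J., Guo, W., 2023. Time-to-event analysis with unknown time origins via longitudinal biomarker registration. Journal of the American Statistical Association 118, 1968--1983.

\bibitem[Wei{\ss}bach and D\"orre(2022)]{weisdoer2022}
Wei{\ss}bach, R., D\"orre, A., 2022. Retrospective sampling of survival data based on a Poisson birth process: Conditional maximum likelihood. Statistics 56, 844--866.

\end{thebibliography}
\end{document}
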